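\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ADL}{\ensuremath{\mathrm{ADL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\interp}{\mathcal{B}}
\newcommand{\teams}{\mathcal{M}}
\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[3]{[#3](#1\mid #2)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Rolling the Dice Again:\\ An Exponential Hierarchy of Aleatoric Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleatoric description logic evaluates a formula by rolling dice, with a fresh roll for every occurrence of an atomic concept. A translation of a classical concept is an aleatoric formula that has exactly the probability of that concept, whatever the bias of the dice. This paper asks whether rolling a die more than once can make a translation shorter, and shows that every additional roll can. For each fixed $k\geq1$ there are explicit role-free \ALC\ concepts on at most $N$ atoms with a translation of length $O(N)$ that rolls each die at most $k+1$ times, while every translation that rolls each die at most $k$ times has size $2^{\Omega(N)}$, even when subformulas are shared. This is optimal up to the constant in the exponent, and the gap remains superpolynomial for $k$ up to a small constant times $\log N/\log\log N$. The lower bound holds for all syntactically read-$k$ circuits. It therefore also improves Thathachar's separation of read-$k$ from read-$(k+1)$ branching programs, for fixed $k$, from $2^{\Omega(N^{1/(k+1)})}$ to $2^{\Omega(N)}$.
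\end{abstract}

\section{Introduction}

A classical concept describes a world in which the facts are settled. A reasoner who is unsure of those facts may roll one die for each, and ask how likely the concept is to hold in the world that results. The aleatoric description logic (\ADL) of French and Smoker \cite{adl} uses its dice differently. Nothing is settled, and a die is rolled anew whenever it is consulted. This makes probabilities easy to compute, but it changes the meaning of a formula: if $A$ has probability $p$, then $A\sqcap A$ has probability $p^2$.

French and Smoker connect the two views by translating each concept of \ALC\ into an aleatoric formula with the same probability. Their translation is arranged so that no die is effectively rolled twice. The precaution is a natural one, since a second roll may contradict the first. It is also expensive: for a concept without roles, the result is a complete decision tree.

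This paper asks what the precaution costs. \emph{Can a reasoner who is allowed to roll again obtain exactly the same probability from a shorter formula? If so, is there a number of rolls beyond which nothing more is gained?}

It is well known that reading an input repeatedly can shorten a Boolean computation \cite{thathachar}. That saving relies on the input being the same each time. Here the readings are independent, and the errors caused by their disagreements must cancel exactly, for every choice of biases.

Nonetheless, it will be shown that for every fixed $k$, passing from $k$ rolls to $k+1$ can reduce the size of a translation from $2^{\Omega(N)}$ to $O(N)$, where $N$ is the number of atomic concepts (Theorem~\ref{thm:main}). The concepts that witness this are explicit and contain no roles, although their translations may use the whole language. Additionally, the same concepts separate the levels of the read-$k$ hierarchy of branching programs by the same margin, and give a corresponding hierarchy for monotone arithmetic circuits. Finally, a classical bound of Jerrum and Snir is applied to show that some concepts have no short translation, however often the dice are rolled.

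\section{Aleatoric description logic}

This section recalls what is needed from \cite{adl}, and makes the question precise.

\subsection{Syntax and semantics}

Formulas are built from atomic concepts (or \emph{atoms}) $A$ and roles $\rho$:
$$\alpha\ ::=\ \top\ \mid\ \bot\ \mid\ A\ \mid\ \ite{\alpha}{\alpha}{\alpha}\ \mid\ \cond{\alpha}{\alpha}{\rho}.$$
We write $\lnot\alpha$ for $\ite{\alpha}{\bot}{\top}$ and $\alpha\sqcap\beta$ for $\ite{\alpha}{\beta}{\bot}$.

An \emph{aleatoric belief model} $\interp$ gives each individual $i$ a bias $A(i)\in[0,1]$ for each atom, and a probability distribution $\rho(i,\cdot)$ over individuals for each role. The identity role must satisfy $\mathtt{id}(j,\cdot)=\mathtt{id}(i,\cdot)$ whenever $\mathtt{id}(i,j)>0$. The values of $\top$, $\bot$ and $A$ at $i$ are $1$, $0$ and $A(i)$, and
\begin{align*}
\interp_i(\ite{\alpha}{\beta}{\delta})&=\interp_i(\alpha)\interp_i(\beta)+(1-\interp_i(\alpha))\interp_i(\delta),\\
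\interp_i(\cond{\alpha}{\beta}{\rho})&=\frac{\sum_j\rho(i,j)\interp_j(\alpha)\interp_j(\beta)}{\sum_j\rho(i,j)\interp_j(\beta)},
\end{align*}
where the quotient is taken to be $1$ if its denominator vanishes.

These values are the winning probabilities of a game. To play $A$ at $i$, roll the die that $i$ has for $A$. To play $\ite{\alpha}{\beta}{\delta}$, play $\alpha$ and then one of $\beta$ and $\delta$, according to the result. To play the \emph{marginalisation} $\cond{\alpha}{\beta}{\rho}$, draw $\rho$-successors until $\beta$ succeeds at one of them, and play $\alpha$ there; the result is $\top$ if $\beta$ cannot succeed. All rolls are independent.

\subsection{Translations}

A \emph{role-free} \ALC\ concept $\gamma$ is a Boolean formula over a finite set $X$ of atoms. For $p\in[0,1]^X$, let $\Pr_p(\gamma)$ be the probability that $\gamma$ holds when each atom $A$ is independently true with probability $p_A$. When $p_A=A(i)$, this is the measure of $\gamma$ in the probability space of classical interpretations that \cite{adl} associates with $\interp_i$.

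\begin{definition}
A \emph{translation} of a role-free concept $\gamma$ is an \ADL\ formula $\beta$ such that $\interp_i(\beta)=\Pr_p(\gamma)$ for every model $\interp$ and individual $i$, where $p_A=A(i)$. A formula is \emph{$k$-roll} if, for every $\interp$ and $i$, its game at $i$ almost surely rolls each concept die of $i$ at most $k$ times. Its \emph{length} is its number of symbols, and its \emph{size} is its number of distinct subformulas.
\end{definition}

Size is the appropriate measure when repeated subformulas are given names in a T-Book, and it never exceeds length. Upper bounds will be proved for length and lower bounds for size.

Suppose that a $1$-roll formula without marginalisation agrees with $\gamma$ when all biases are $0$ or $1$. Then it is a translation of $\gamma$, since all its dice could have been rolled in advance. In particular, a complete decision tree gives every role-free concept on $N$ atoms a $1$-roll translation of length $O(2^N)$.

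\begin{lemma}\label{lem:plain}
If a role-free concept over $X$ has a translation $\beta$ of size $s$, then it has a translation $\beta'$ of size at most $s$ that uses only atoms of $X$ and no marginalisation. If $\beta$ is $k$-roll, then so is $\beta'$.
\end{lemma}
\begin{proof}
Take two individuals $i$ and $j$, and let every role, including $\mathtt{id}$, lead from both to $j$ with probability $1$. Give $i$ the biases $p$ on $X$, and let all other biases at $i$ and $j$ be $0$. By induction every formula has value $0$ or $1$ at $j$. So at $i$ a marginalisation has value $0$ or $1$, independently of $p$, and rolls no concept die of $i$.

Replace the outermost marginalisations of $\beta$, and its atoms outside $X$, by their constant values. The resulting $\beta'$ has value $\Pr_p(\gamma)$ in these models, and hence in all models, because its value depends only on $p$. When all $p_A=1/2$, every play of $\beta'$ has positive probability, and makes the same rolls of the dice in $X$ at $i$ as a play of $\beta$.
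\end{proof}

\subsection{Example}\label{sect:example}

Consider the polynomial
\begin{equation}\label{eq:g}
g(y)=y_4y_5y_6+(1-y_4)\,y_2\,(1-y_3)+(1-y_5)\,y_3\,(1-y_1)+(1-y_6)\,y_1\,(1-y_2).
\end{equation}
Any two of its four terms make opposite demands on some variable, so $g$ is a Boolean function on $\{0,1\}^6$. It says that one player in a tournament of four beats all the others, and is the sink function of \cite{cms} up to negating variables. Every term uses just one variable from each of the pairs $\{y_1,y_4\}$, $\{y_2,y_5\}$ and $\{y_3,y_6\}$.

Suppose that three unrelated patients each take two tests, with results $y_i$ and $y_{i+3}$ for patient $i$, and an alarm is raised when $g(y)=1$. The two results of one patient may be strongly correlated. However, (\ref{eq:g}) never multiplies them together, so the probability of the alarm is unchanged if the patient's symptoms are rolled afresh for the second test.

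On the other hand, when all six results are negative, at least four must be inspected to be sure that there is no alarm: $y_1$, $y_2$, $y_3$, and one of $y_4,y_5,y_6$. So some patient must be examined twice. A second look is both harmless and necessary, and the construction below amplifies this effect.

\section{Concepts that reward another roll}\label{sect:construction}

Fix $k\geq1$ and write $K=k+1$. In Sections~\ref{sect:construction} and~\ref{sect:lower}, constants implied by $O(\cdot)$ are absolute.

\subsection{The rule}

Let $d$ be the least integer with $4^d>k\,3^d$. Let $E=\{1,\ldots,6\}^d$ be the set of \emph{indices}, and let $m=|E|=K^{O(1)}$. Two indices are in the same \emph{block} if they agree modulo $3$ in every coordinate. There are $3^d$ blocks, each with $2^d\geq K$ elements.

Let $G_0$ be a single variable, and let $G_{j+1}$ be $g$ applied to six copies of $G_j$ on disjoint variables, where the first coordinate of an index selects the copy. Then $G=G_d$ is a multilinear polynomial in $(y_e)_{e\in E}$, and is Boolean on $\{0,1\}^E$. Write $1_D$ for the indicator vector of $D\subseteq E$.

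\begin{lemma}\label{lem:rule}
No monomial of $G$ contains two variables from the same block. Furthermore $G(0)=0$, and there are $4^d$ pairwise disjoint sets $D\subseteq E$ with $G(1_D)=1$.
\end{lemma}
\begin{proof}
Both parts are proved for $G_j$ by induction. Two variables in a monomial of $G_{j+1}$ either occur in one monomial of one copy of $G_j$, or have first coordinates that differ modulo $3$. In both cases their blocks differ.

Next, $g(0)=0$, and $g(1_S)=1$ for $S=\{1\},\{2\},\{3\},\{4,5,6\}$. So $G_{j+1}(0)=0$. As $S$ ranges over these four sets and $D$ over the sets for $G_j$, the products $S\times D$ are the required sets for $G_{j+1}$.
\end{proof}

\subsection{The tests}

A \emph{team} is a set of $K$ indices from one block. Let $\teams$ be the set of teams, so $|\teams|=K^{O(k)}$. Each team will have its own atoms, which its $K$ members group in $K$ very different ways.

The groupings come from an expander. For every square $h$ there is an explicit $8$-regular undirected multigraph on $h$ vertices whose random walk matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in absolute value (Gabber and Galil; see \cite[Section~8]{hlw}). A suitable power is a $\Delta$-regular multigraph $H$, with $\Delta=K^{O(1)}$, for which this bound is
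$$\lambda=\frac{1}{4K^4}.$$
A \emph{walk} will mean a sequence of $k$ consecutive edges of $H$, so it visits vertices at $K$ positions. Put $b=\Delta^k=K^{O(k)}$. There are $hb$ walks, and $b$ of them have a given vertex at a given position. When a team $M$ is under consideration, its members name the $K$ positions in lexicographic order, and $w_e$ is the vertex of the walk $w$ at position $e\in M$.

Every positive power of the random walk matrix of $H$ is within operator norm $\lambda$ of the matrix with all entries $1/h$. So for a uniformly random walk $w$, distinct positions $e,f$, vertices $u,u'$ and vertex sets $U,U'$,
\begin{align}
\Pr(w_f=u'\mid w_e=u)&\leq 1/h+\lambda,\label{eq:point}\\
\Pr(w_e\in U,\ w_f\in U')&\leq \frac{|U||U'|}{h^2}+\lambda\frac{\sqrt{|U||U'|}}{h}.\label{eq:mix}
\end{align}

\begin{definition}\label{def:concept}
The set $X$ has two atoms, $A_{M,w}$ and $B_{M,w}$, for each team $M$ and walk $w$, so it has $N=2|\teams|hb$ elements. For $e\in M$ and a vertex $u$, the \emph{group} $(M,e,u)$ consists of the $2b$ atoms $A_{M,w},B_{M,w}$ with $w_e=u$. The \emph{test} of the index $e$ is the Boolean function
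$$Y_e=\bigoplus_{M\ni e}\ \bigoplus_{u}\ \Big(\bigoplus_{w:\,w_e=u}A_{M,w}\Big)\cdot\Big(\bigoplus_{w:\,w_e=u}B_{M,w}\Big),$$
where $\oplus$ is addition modulo $2$. The concept $\gamma$ holds when $G(Y)=0$, where $Y=(Y_e)_{e\in E}$.
\end{definition}

Thus, as a polynomial modulo $2$, $Y_e$ is the sum of the monomials $A_{M,w}B_{M,w'}$ with $e\in M$ and $w_e=w'_e$. Writing the parities as balanced trees expresses $\gamma$ as an \ALC\ concept of length polynomial in $N$.

\subsection{The translation}

\begin{lemma}\label{lem:upper}
The concept $\gamma$ has a $(k+1)$-roll translation of length $K^{O(1)}N$ without marginalisation.
\end{lemma}
\begin{proof}
Express $\alpha\oplus\beta$ as $\ite{\alpha}{\lnot\beta}{\beta}$, which plays each of $\alpha$ and $\beta$ once. If a long sum is bracketed to the left, each summand is written at most twice. Definition~\ref{def:concept} therefore gives a formula $\eta_e$ of length $O(N)$ for $Y_e$. The groups used by one test are disjoint, so $\eta_e$ is $1$-roll and has value $\Pr_p(Y_e)$.

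A complete decision tree for $g$ has $63$ conditions, and its value is the multilinear polynomial (\ref{eq:g}). Nesting this tree in its own conditions to depth $d$ gives a formula of length $O(63^d)$ with value $G$, whose game consults each variable $y_e$ once. Substitute $\eta_e$ for $y_e$, and negate. The resulting formula has length $K^{O(1)}N$. It is $K$-roll, since an atom of the team $M$ occurs in $\eta_e$ only for $e\in M$. Its value is $1-G\big((\Pr_p(Y_e))_{e\in E}\big)$.

Write $G=\sum_S c_S\prod_{e\in S}y_e$. By Lemma~\ref{lem:rule}, if $c_S\neq0$ then the indices in $S$ lie in different blocks. Their tests use disjoint sets of atoms, and so are independent. Hence
$$\mathbb{E}_p\,G(Y)=\sum_Sc_S\prod_{e\in S}\Pr\nolimits_p(Y_e)=G\big((\Pr\nolimits_p(Y_e))_{e\in E}\big),$$
and the value of the formula is $1-\mathbb{E}_p\,G(Y)=\Pr_p(\gamma)$.
\end{proof}

\section{Reasoning with one roll fewer}\label{sect:lower}

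This section shows that $\gamma$ has no small $k$-roll translation. Such a translation would cover the models of $\gamma$ by a few sets of a simple shape, and each of these sets turns out to cover very little of what is required.

\subsection{Circuits and boxes}

\begin{definition}
A \emph{circuit} has input gates labelled by literals, $0$ or $1$, and binary gates $\land$ and $\lor$. A \emph{proof tree} of a gate is obtained by unfolding the circuit from that gate, keeping both inputs at every $\land$ and one input at every $\lor$, so that no leaf is labelled $0$. The circuit is (syntactically) \emph{read-$k$} if, for each atom $A$, every proof tree of the output has at most $k$ leaves labelled $A$ or $\lnot A$.
\end{definition}

A circuit accepts an assignment exactly when the assignment satisfies all the literals in some proof tree of the output.

\begin{lemma}\label{lem:circuit}
A translation of size $s$ of a role-free concept gives a circuit for that concept with at most $6s$ gates, at most $4s$ of which are $\land$-gates. If $\lor,\land,A,\lnot A$ are read as $+,\times,p_A,1-p_A$, the circuit computes the probability of the concept. If the translation is $k$-roll, the circuit is read-$k$.
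\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:plain}, and give each subformula $\alpha$ two gates, $\alpha^+$ and $\alpha^-$. Put $A^+=A$, $A^-=\lnot A$, $\top^+=\bot^-=1$, $\top^-=\bot^+=0$, and
$$\ite{\alpha}{\beta}{\delta}^{\pm}=(\alpha^+\land\beta^\pm)\lor(\alpha^-\land\delta^\pm).$$
By induction, the proof trees of $\alpha^+$ and $\alpha^-$ correspond to the plays of $\alpha$ ending in $\top$ and $\bot$ respectively, with one literal for each roll. Their arithmetic values are $\interp_i(\alpha)$ and $1-\interp_i(\alpha)$. The output is the positive gate of the whole formula. Taking all biases in $\{0,1\}$ shows that it computes the concept.
\end{proof}

\begin{lemma}\label{lem:pad}
A satisfiable read-$k$ circuit with $s$ gates over $N$ atoms is equivalent to one with at most $7kNs$ gates in which all proof trees of a gate $v$ contain each atom $A$ the same number of times, $\deg_A(v)$, and $\deg_A=k$ at the output.
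\end{lemma}
\begin{proof}
Delete the gates that occur in no proof tree of the output, and replace any $\lor$-gate that is left with one input by that input. Let $\deg_A(v)$ be the greatest number of occurrences of $A$ in a proof tree of $v$. This is at most $k$, since such a tree can be substituted into a proof tree of the output. Degrees add at $\land$-gates, and take the maximum at $\lor$-gates.

On each wire into an $\lor$-gate, and at the output, make up any shortfall by conjoining copies of $A\lor\lnot A$. This uses at most $3N+(2s+1)kN$ new gates.
\end{proof}

\begin{definition}
A \emph{$(k,q)$-box} is a set of assignments of the form
$$Q=\{a\in\{0,1\}^X\ :\ a|_{X_P}\in Q_P\text{ for all }P\},$$
where $P$ ranges over a finite set of \emph{pieces}, each $X_P$ is a set of at most $q$ atoms, each atom lies in $X_P$ for at most $k$ pieces, and $Q_P\subseteq\{0,1\}^{X_P}$ is arbitrary. We say that $P$ \emph{contains} the atoms of $X_P$.
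\end{definition}

The next lemma adapts to circuits the decomposition of branching programs due to Borodin, Razborov and Smolensky \cite{brs}.

\begin{lemma}\label{lem:cover}
Let $q\geq2$ and $t=2kN/q+1$. The set accepted by a read-$k$ circuit with $s$ gates over $N$ atoms is a union of at most $(28kNs)^t$ $(k,q)$-boxes.
\end{lemma}
\begin{proof}
We may assume that the circuit is satisfiable, and apply Lemma~\ref{lem:pad}. For an accepted assignment $a$, take a proof tree that it satisfies. This tree has $kN$ literals. While more than $q$ literals remain, detach the subtree at a lowest node that has more than $q/2$ remaining literals below it. Such a subtree has at most $q$ literals. The process divides the tree into at most $t$ pieces, each with at most $q$ literals.

The pieces themselves form a rooted tree. Label each piece $P$ by the gate $v_P$ at its top, and call the labelled tree the \emph{signature} of $a$. There are at most $4^t$ rooted trees with at most $t$ nodes, so there are at most $(28kNs)^t$ signatures.

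Fix a signature that arises in this way. A \emph{filling} of $P$ is a proof tree of $v_P$ from which disjoint subtrees have been removed, one rooted at $v_{P'}$ for each child $P'$ of $P$. In every filling, the atom $A$ occurs exactly
$$\deg_A(v_P)-\sum_{P'}\deg_A(v_{P'})$$
times. So all fillings of $P$ use the same set $X_P$ of atoms. The original pieces are fillings, so $|X_P|\leq q$ and each atom lies in at most $k$ of these sets.

Let $Q_P$ consist of the assignments to $X_P$ that satisfy all literals of some filling. The resulting box contains every assignment with this signature. Every member of the box is accepted, since its fillings fit together into a proof tree.
\end{proof}

\subsection{Boxes inside the concept}

Return to the concept of Definition~\ref{def:concept}, and set
$$J=\Big\lfloor\frac{h}{8K^2mb}\Big\rfloor,\qquad q=\Big\lfloor\frac{J}{16^KKm}\Big\rfloor,\qquad n=\Big\lceil\frac{J}{4^K}\Big\rceil.$$
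Assume that $h$ is large enough that $q\geq2$. Since $q\leq h/(8K^316^K)$, it follows that
\begin{equation}\label{eq:small}
1/h\ \leq\ 2kq/h\ \leq\ \lambda.
\end{equation}
Fix a $(k,q)$-box $Q$ for the rest of this subsection.

\begin{definition}
An \emph{$e$-link} is a pair $(A_{M,w},B_{M,w'})$ such that $e\in M$, and $e$ is the one and only position at which $w$ and $w'$ visit the same vertex. The link is \emph{separated} if no piece contains both of its atoms. The index $e$ is \emph{hard} if at least $hb/(2K)$ of the $A$-atoms belong to separated $e$-links.
\end{definition}

The product of the atoms of an $e$-link is a monomial of $Y_e$ and of no other test. The following lemma is where the difference between $k$ and $k+1$ is used.

\begin{lemma}\label{lem:hard}
Every team has a hard member. Consequently there is a set $D$ of hard indices with $G(1_D)=1$.
\end{lemma}
\begin{proof}
Fix a team $M$. For a piece $P$, let $n_P$ be the number of atoms $B_{M,w'}$ that it contains, and put $z_P=2kn_P/(hb)$. Then $z_P\leq\lambda$ by (\ref{eq:small}). Also $\sum_Pz_P\leq2k^2$, as each of these $hb$ atoms is in at most $k$ pieces. For $e\in M$, let $U_{P,e}$ be the set of vertices $u$ such that $P$ contains at least $b/(2k)$ of the $B$-atoms in the group $(M,e,u)$. These groups are disjoint, so $|U_{P,e}|/h\leq z_P$.

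Call a walk $w$ \emph{stuck} if $A_{M,w}$ belongs to no separated link. Let $w$ be stuck, and let $e\in M$. By (\ref{eq:point}) and (\ref{eq:small}), among the $b$ walks $w'$ with $w'_e=w_e$, a fraction at most $2k\lambda\leq1/2$ agree with $w$ at another position. So $A_{M,w}$ is in at least $b/2$ $e$-links, each of which lies inside one of the at most $k$ pieces containing $A_{M,w}$. For one of these pieces $P$, it follows that $w_e\in U_{P,e}$.

There are $k+1$ choices of $e$ and at most $k$ such pieces. So for some piece $P$ and distinct $e,f\in M$, both $w_e\in U_{P,e}$ and $w_f\in U_{P,f}$. By (\ref{eq:mix}), the fraction of walks that are stuck is at most
$$\binom K2\sum_P(z_P^2+\lambda z_P)\ \leq\ \frac{K^2}{2}\cdot2\lambda\cdot2k^2\ \leq\ \frac12.$$
At least $hb/2$ atoms $A_{M,w}$ therefore belong to separated links, and one of the $K$ members of $M$ is hard.

It follows that each block has at most $k$ indices that are not hard, so there are at most $k3^d<4^d$ such indices altogether. One of the $4^d$ disjoint sets of Lemma~\ref{lem:rule} avoids them all.
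\end{proof}

\begin{lemma}\label{lem:links}
For this set $D$, one can select $n$ $e$-links for each $e\in D$ so that:
\begin{enumerate}
\item atoms from different selected links never lie in a common group; and
\item no piece contains both a selected $A$-atom and a selected $B$-atom.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $e\in D$ there are at least $hb/(2K)$ separated $e$-links. First choose $J$ of them for each $e$, one at a time, subject to the first condition. The atoms of a chosen link lie in at most $2K$ groups, which contain at most $4Kb$ atoms, and every atom is in at most $b$ $e$-links. So each choice excludes at most $4Kb^2$ $e$-links. Before any step fewer than $mJ$ links have been chosen, and $mJ\cdot4Kb^2\leq hb/(2K)$, so a choice is always available.

Now colour the pieces red or blue, independently and uniformly. Call a chosen link \emph{clean} if all pieces containing its $A$-atom are red and all pieces containing its $B$-atom are blue. Since the link is separated, this has probability at least $4^{-k}$. The event depends on at most $2k$ pieces, which contain at most $2kq$ atoms. The chosen links are disjoint, so the event is independent of the corresponding event for all but at most $2kq$ of them.

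The number of clean $e$-links therefore has mean at least $J4^{-k}$ and variance at most $2kqJ$. By Chebyshev's inequality, it is less than $J4^{-k}/2$ with probability at most
$$8k\,16^kq/J\ \leq\ 1/(2m).$$
So some colouring leaves at least $n$ clean $e$-links for every $e\in D$. Select $n$ of each. A piece containing a selected $A$-atom is red and a piece containing a selected $B$-atom is blue, which gives the second condition.
\end{proof}

Let $Z$ be the set of assignments on which every test is $0$. These satisfy $\gamma$, since $G(0)=0$. Once the $A$-atoms are fixed, the $m$ tests are linear forms in the $B$-atoms, so
\begin{equation}\label{eq:Z}
|Z|\geq2^{N-m}.
\end{equation}

\begin{lemma}\label{lem:box}
If every member of $Q$ satisfies $\gamma$, then $|Q\cap Z|\leq2^{N+4m-n}$.
\end{lemma}
\begin{proof}
Take $D$ and the selected links from Lemmas~\ref{lem:hard} and~\ref{lem:links}, and give arbitrary fixed values to all other atoms. It suffices to show that $Q\cap Z$ has density at most $2^{4m-n}$ among the remaining assignments.

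Write these assignments as pairs $(x,x')$. Here $x=(x_e)_{e\in D}$, where $x_e\in\{0,1\}^n$ lists the values of the $A$-atoms of the selected $e$-links, and $x'$ lists the $B$-atoms in the same order. By the second condition of Lemma~\ref{lem:links}, $Q$ restricts to a product set. By the first, a monomial of a test can have both of its atoms selected only if they form one link. Hence there are Boolean functions $\phi_e$ and $\psi_e$ such that
$$Y_e=\begin{cases}\langle x_e,x'_e\rangle\oplus\phi_e(x)\oplus\psi_e(x')&\text{if }e\in D,\\ \phi_e(x)\oplus\psi_e(x')&\text{if }e\notin D,\end{cases}$$
where $\langle\cdot,\cdot\rangle$ is the inner product modulo $2$.

Divide the product set into at most $4^m$ products $R\times R'$ on which every $\phi_e$ and $\psi_e$ is constant. Consider one that meets $Z$. The tests outside $D$ vanish throughout it. As $G(1_D)=1$ and all its members satisfy $\gamma$, the tests in $D$ are never all $1$ on it. So there is a vector $o\in\{0,1\}^D$ that is not a value of $(\langle x_e,x'_e\rangle)_{e\in D}$ on $R\times R'$, and
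\begin{equation}\label{eq:fourier}
0=\sum_{(x,x')\in R\times R'}\ \prod_{e\in D}\big(1+(-1)^{o_e+\langle x_e,x'_e\rangle}\big).
\end{equation}

Let $L=2^{n|D|}$, and let $\mu=|R||R'|/L^2$ be the density of $R\times R'$. Expand the product in (\ref{eq:fourier}) as a sum over $S\subseteq D$. The empty set contributes $\mu L^2$. For nonempty $S$, the matrix with entries $(-1)^{\sum_{e\in S}\langle x_e,x'_e\rangle}$ is the tensor product of a Hadamard matrix of order $2^{n|S|}$ and an all-ones matrix. Its operator norm is $L2^{-n|S|/2}$, so $S$ contributes at most $2^{-n/2}\sqrt\mu\,L^2$ in absolute value.

It follows that $\mu\leq2^{m-n/2}\sqrt\mu$, that is, $\mu\leq2^{2m-n}$. Summing over at most $4^m$ products gives the bound.
\end{proof}

\subsection{The hierarchy}

Combining Lemmas~\ref{lem:upper}, \ref{lem:cover} and~\ref{lem:box} answers the questions of the introduction.

\begin{theorem}\label{thm:main}
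There is an absolute constant $c$ such that, for all $k\geq1$ and $N\geq(k+1)^{ck}$, there is an explicit role-free \ALC\ concept $\gamma_{k,N}$, on at most $N$ atoms and of length polynomial in $N$, for which:
\begin{enumerate}
\item some $(k+1)$-roll translation has length at most $(k+1)^cN$; and
\item every $k$-roll translation, and every read-$k$ circuit, has size at least $2^{N/(k+1)^{ck}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Definition~\ref{def:concept} with the largest square $h$ such that $2|\teams|hb\leq N$. For $c$ large enough this exists, and the concept has between $N/4$ and $N$ atoms. The first part is Lemma~\ref{lem:upper}.

The quantities $m$, $b$ and $|\teams|$ are at most $K^{O(k)}$. So if $c$ is large enough, then $q\geq2$ and $n\geq10m$, and $h$, $J$, $q$ and $n$ are all at least $N/K^{O(k)}$, with implied constants that do not depend on $c$. In particular $t=2kN/q+1$ is at most $K^{O(k)}$.

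Suppose that a read-$k$ circuit with $s$ gates computes the concept. The boxes of Lemma~\ref{lem:cover} cover $Z$, and Lemma~\ref{lem:box} applies to each. Comparison with (\ref{eq:Z}) gives
$$(28kNs)^t\ \geq\ 2^{n-5m}\ \geq\ 2^{n/2}.$$
Hence $\log_2(28kNs)\geq N/K^{c'k}$ for an absolute constant $c'$. If $c$ is sufficiently large in terms of $c'$, then $N/K^{c'k}\geq\sqrt N\geq2\log_2(168kN)$, and so
$$\log_2(s/6)\ \geq\ \frac{N}{2K^{c'k}}\ \geq\ \frac{N}{K^{ck}}.$$
This proves the bound for circuits and, by Lemma~\ref{lem:circuit}, for translations.
\end{proof}

For fixed $k$, the first bound is linear in $N$ and the second is exponential in $N$. Up to the constant in the exponent, $k$ rolls then do no better than a complete decision tree. There is also an absolute $\varepsilon>0$ such that the lower bound is at least $2^{\sqrt N}$ for all large $N$ and all $k\leq\varepsilon\log N/\log\log N$, while the upper bound is $N(\log N)^{O(1)}$.

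\section{Consequences and limits}

\subsection{Branching programs and arithmetic circuits}

A branching program is \emph{syntactically read-$k$} if no path from its source, whether consistent or not, reads a variable more than $k$ times.

\begin{corollary}\label{cor:bp}
For $k$ and $N$ as in Theorem~\ref{thm:main}, $\gamma_{k,N}$ has a deterministic syntactically read-$(k+1)$ branching program of size $(k+1)^{O(1)}N$. Every nondeterministic syntactically read-$k$ branching program for it has $\Omega(2^{N/(k+1)^{ck}})$ edges.
\end{corollary}
\begin{proof}
A formula without marginalisation compiles into a program with two exits and one node for each occurrence of an atom: for $\ite{\alpha}{\beta}{\delta}$, join the exits of the program for $\alpha$ to the entries of those for $\beta$ and $\delta$. The paths of this program are the plays of the formula, so Lemma~\ref{lem:upper} gives the upper bound.

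Conversely, a program becomes a circuit of proportional size if each node is expressed as the disjunction, over its outgoing edges, of the edge's label conjoined with its target. The proof trees are the accepting paths, so a read-$k$ program gives a read-$k$ circuit.
\end{proof}

A \emph{monotone arithmetic circuit} uses $+$, $\times$ and nonnegative constants. Take variables $x_A$ and $\bar x_A$ for each atom of $\gamma_{k,N}$, and let
$$F=\sum_{a\models\gamma_{k,N}}\ \prod_{a(A)=1}x_A\prod_{a(A)=0}\bar x_A,\qquad \Lambda=\prod_A(x_A+\bar x_A).$$

\begin{corollary}\label{cor:arith}
For $k$ and $N$ as in Theorem~\ref{thm:main}, $F\Lambda^k$ has a monotone arithmetic circuit of size $(k+1)^{O(1)}N^2$, while $F\Lambda^{k-1}$ requires size $2^{N/(k+1)^{ck}}$.
\end{corollary}
\begin{proof}
Apply Lemmas~\ref{lem:circuit} and~\ref{lem:pad}, with $k+1$ in place of $k$, to the short translation, and read the circuit arithmetically. It computes a polynomial that is homogeneous of degree $k+1$ in each pair $x_A,\bar x_A$. At $x=p$, $\bar x=1-p$ the padding factors equal $1$, so the value is $\Pr_p(\gamma_{k,N})$. These two properties determine the polynomial, and $F\Lambda^k$ has both.

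Given a circuit for $F\Lambda^{k-1}$, replace $+,\times,x_A,\bar x_A$ and positive constants by $\lor,\land,A,\lnot A$ and $1$. Nothing cancels, so every proof tree yields a monomial of $F\Lambda^{k-1}$, and the new circuit is read-$k$. Evaluating at $x=a$, $\bar x=1-a$ shows that it computes $\gamma_{k,N}$.
\end{proof}

\subsection{Unlimited rolls}

Rolling again does not shorten every translation. This follows from the lower envelope method of Jerrum and Snir \cite{js}, together with their theorem that a monotone arithmetic circuit for the $r\times r$ permanent needs at least $r(2^{r-1}-1)$ multiplications.

\begin{theorem}\label{thm:limit}
Let $\pi_r$ be the role-free concept, of length $O(r^3)$, which says that the atoms $(A_{uv})_{u,v\leq r}$ form a permutation matrix. Every translation of $\pi_r$ has size at least $r(2^{r-1}-1)/4$.
\end{theorem}
\begin{proof}
Take the arithmetic circuit that Lemma~\ref{lem:circuit} gives for a translation of size $s$. At each gate, retain only the nonzero homogeneous part of least degree in $p$, or $0$ if the gate computes $0$. The inputs $1-p_A$ become $1$. By induction all retained coefficients are nonnegative, so nothing cancels: a product gate multiplies the retained parts of its inputs, and a sum gate either adds them or keeps one of them. This gives a monotone circuit with at most $4s$ multiplications for the part of least degree of $\Pr_p(\pi_r)$, which is the permanent of $p$.
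\end{proof}

\section{Related work}

The aleatoric operators were introduced by French, Gozzard and Reynolds \cite{mac}. The translation of classical concepts is due to French and Smoker \cite{adl}, who establish its existence and do not study how short it can be.

The closest earlier result is Thathachar's hierarchy theorem \cite{thathachar}. It gives functions with deterministic read-$(k+1)$ branching programs of linear size whose nondeterministic read-$k$ programs need size $2^{\Omega(N^{1/(k+1)})}$ for fixed $k$, and it remains superpolynomial for $k$ up to order $\sqrt{\log N}$. Corollary~\ref{cor:bp} improves both the exponent and the range of $k$, and Theorem~\ref{thm:main} extends the lower bound from programs to circuits. Thathachar also treats randomised programs, which are not considered here. The main difference is in the upper bound, since the programs here still have exactly the right acceptance probability when each reading is replaced by an independent sample.

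Several ingredients are borrowed. Grouping one set of variables in $k+1$ ways is Thathachar's idea, with hyperplanes of a grid in place of expander walks. Cutting a computation into pieces comes from \cite{brs}, and colouring the pieces at random from \cite{thathachar,bjs}. The estimate that ends Lemma~\ref{lem:box} is Lindsey's lemma. The sink function, composed with parities, was used by Chattopadhyay, Mande and Sherif \cite{cms} to refute the log-approximate-rank conjecture. Iterating a small function to widen a gap between degree and sensitivity follows Nisan and Wigderson \cite{nw}. The additional point here is that the iterated sink function keeps the block structure of Lemma~\ref{lem:rule}, which is what makes resampling exact.

In knowledge compilation, exact probabilities are usually obtained from deterministic decomposable circuits (d-DNNF) \cite{dm}. Decomposable circuits (DNNF) are read-$1$ in the present sense, and strongly exponential lower bounds for them were proved using expanders by Bova, Capelli, Mengel and Slivovsky \cite{bcms}. It has recently been shown that d-DNNF is not polynomially closed under negation \cite{negation}. The case $k=1$ above is a separation of the same kind, since $\lnot\gamma$ is then a disjoint union of four concepts with short $1$-roll translations. Lower bounds for decomposable circuits do not, however, apply to any level $k\geq2$.

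Jukna \cite{jukna} studies read-$k$ monotone Boolean circuits, and separates the first two levels of a semantic version of that hierarchy. Broadrick, Zhang and Van den Broeck \cite{bzv} convert circuits for polynomials such as $\Pr_p(\gamma)$ into circuits for the corresponding network polynomial $F$, at polynomial cost but using negative constants. Corollary~\ref{cor:arith} shows that without negative constants, removing even one factor $\Lambda$ can have exponential cost, for any fixed number of remaining factors.

\section{Conclusion}

This paper has shown that a reasoner need not keep a consistent picture of the world in order to price a classical concept exactly, and that the freedom to roll again is a resource with no fixed ceiling. For every fixed $k$ there are role-free concepts for which $k$ rolls of each die require exponential size, while $k+1$ rolls allow a formula of linear length. The separation extends to $k$ of order $\log N/\log\log N$. Whether some concept with a short translation forces a die to be rolled $N^{\Omega(1)}$ times in every short translation is left open.

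\begin{thebibliography}{99}

\bibitem{bjs} P.~Beame, T.~S.~Jayram and M.~Saks. Time--space tradeoffs for branching programs. \emph{Journal of Computer and System Sciences} 63(4), 2001.

\bibitem{brs} A.~Borodin, A.~Razborov and R.~Smolensky. On lower bounds for read-$k$-times branching programs. \emph{Computational Complexity} 3, 1993.

\bibitem{bcms} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.

\bibitem{bzv} O.~Broadrick, H.~Zhang and G.~Van den Broeck. Polynomial semantics of tractable probabilistic circuits. arXiv:2402.09085, 2024.

\bibitem{cms} A.~Chattopadhyay, N.~S.~Mande and S.~Sherif. The log-approximate-rank conjecture is false. \emph{Journal of the ACM} 67(4), 2020.

\bibitem{dm} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research} 17, 2002.

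\bibitem{negation} \emph{d-DNNF is not polynomially closed under negation}. arXiv:2612.32138, 2026.

\bibitem{mac} T.~French, A.~Gozzard and M.~Reynolds. A modal aleatoric calculus for probabilistic reasoning: extended version. arXiv:1812.11741.

\bibitem{adl} T.~French and T.~Smoker. Aleatoric description logic for probabilistic reasoning (long version). arXiv:2108.13036, 2021.

\bibitem{hlw} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43(4), 2006.

\bibitem{js} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM} 29(3), 1982.

\bibitem{jukna} S.~Jukna. Notes on Boolean read-$k$ and multilinear circuits. arXiv:2207.08701, 2022.

\bibitem{nw} N.~Nisan and A.~Wigderson. On rank vs.\ communication complexity. \emph{Combinatorica} 15(4), 1995.

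\bibitem{thathachar} J.~S.~Thathachar. On separating the read-$k$-times branching program hierarchy. In \emph{Proceedings of the 30th ACM Symposium on Theory of Computing}, 1998.

\end{thebibliography}
\end{document}
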